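\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Draw}{\textup{\textsc{Draw}}}
\newcommand{\Integrate}{\textup{\textsc{Integrate}}}
\newcommand{\Qest}{\textup{\textsc{Qest}}}
\newcommand{\Value}{\textup{\textsc{Value}}}

\title{Q-learning without the Table:\\ Optimal Sample Complexity from a Single Path\\ with Polylogarithmic Memory}
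\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reinforcement learning in a discounted Markov decision process with state space $[0,1]^d$, Lipschitz rewards and a Lipschitz transition density. The data is one sample path, produced by an arbitrary policy that keeps visiting every region. Nearest neighbor Q-learning and its successors reach accuracy $\eps$ by storing a table of about $\eps^{-d}$ values, or the data itself. We prove that neither is needed. A learner with $O(\log^3(1/\eps))$ bits of memory can estimate the optimal Q-function at any given state from $O(\eps^{-(d+2)})$ samples, which is optimal up to a constant even with unlimited memory. For $n$ given states and $S$ bits, the minimax sample complexity is $\eps^{-(d+2)}(1+n/S)$ up to logarithms, as in regression. The regularity of the density is what makes this possible. If the kernel is only Lipschitz in Wasserstein distance, then a learner with a near-optimal sample size needs $\eps^{-\sigma}$ bits for a single state, where $\sigma$ tends to $d$ as the discount factor tends to one.
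\end{abstract}

\section{Introduction}

The optimal value of a state in a Markov decision process (MDP) is defined through the optimal values of all the states that can follow it. Q-learning therefore maintains an estimate for every state. In the theory of reinforcement learning, an algorithm is usually called memory-efficient if it stores this table and little else \cite{LSCC,ModelFree}.

On a continuous state space the table itself is large. Shah and Xie \cite{SX} posed the problem of learning the optimal Q-function $Q^*$ of a Lipschitz MDP online, from a single path of an arbitrary policy, without keeping the data. In dimension $d$, their Nearest Neighbor Q-Learning algorithm uses $\Ot(\eps^{-(d+3)})$ samples and a table of order $\eps^{-d}$. They also showed that the regression rate $\eps^{-(d+2)}$ is a lower bound. Zhao and Lai \cite{ZL} attained that rate up to logarithms, with algorithms that retain all the samples or a constant fraction of them.

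A learner that must \emph{hold} all of $Q^*$ needs $\eps^{-d}$ bits, because that is the length of the answer. We ask how much memory is needed to \emph{solve} the Bellman equation, for instance to find the optimal return or a good action at one state. In regression the corresponding task needs only a running average of the responses near that state. In an MDP the responses depend on the unknown function at all other states, and the learner can neither revisit the data nor steer the path.

\medskip
\noindent{\bf Summary of results.} Under the regularity assumptions of \cite{SX}, we show that the dependence on other states costs only polylogarithmic memory and a constant factor in samples.
\begin{itemize}[leftmargin=*,itemsep=1mm]
\item \textbf{No table.} For a fixed discount factor, $O(\log^3(1/\eps))$ bits and $O(\eps^{-(d+2)})$ samples suffice to estimate $Q^*$ at a given state (Theorem~\ref{thm:main}). The sample bound has no logarithmic factor.
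\item \textbf{Arbitrary path.} We assume only a bound on hitting times. The policy may be nonstationary, and may even read the learner's memory.
\item \textbf{Long horizons.} The memory is also polylogarithmic in the horizon $\beta=1/(1-\gamma)$. The result extends to the optimal average reward (Corollaries~\ref{cor:one} and~\ref{cor:avg}).
\item \textbf{A tight tradeoff.} With $S$ bits, estimating $Q^*$ at $n\lesssim\eps^{-d}$ states takes $\widetilde\Theta(\eps^{-(d+2)}(1+n/S))$ samples (Theorems~\ref{thm:main} and~\ref{thm:tradeoff}).
\item \textbf{When the table is necessary.} For Wasserstein-Lipschitz kernels, a table still gives the rate $\Ot(\eps^{-(d+2)})$. For $\gamma$ near one, every learner with that rate needs almost as much memory as the table, even for a single state (Theorem~\ref{thm:wass}).
\end{itemize}

Two ideas give the upper bound. First, we store expected values only on a grid whose size does not depend on $\eps$. The transition law at a state is close to the law at its nearest grid point, so the difference of the two expectations can be computed from a \emph{less} accurate value function. This recursion ends after logarithmically many levels. Second, we compute an expectation by sampling cells from a tree, estimating the value of each cell first and its transition probability afterwards. In this order the errors of the coarse estimates cancel in expectation, however the policy biases them. Coarse estimates can then use large neighborhoods, which the path visits often, and the costs of the levels form a geometric series.

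Table~\ref{tab} compares the guarantees. Appendix~\ref{app:related} discusses earlier work, including the simulator-based results closest to ours.

\begin{table}[t]
\centering\small
\caption{Learning from one path when a ball of radius $h$ is visited about every $h^{-d}$ steps. The first three methods return all of $Q^*$, and use the same memory if only one value is wanted. The last two rows are for one value.}
\label{tab}
\begin{tabular}{llll}
\toprule
Work & Data & Samples & Memory (fixed $\gamma$)\\
\midrule
\cite{SX} & arbitrary policy & $\Ot(\beta^{d+7}\eps^{-(d+3)})$ & $\Ot(\eps^{-d})$\\
\cite{ZL}, offline & fixed ergodic policy & $\Ot(\beta^{d+2}\eps^{-(d+2)})$ & $\Ot(\eps^{-(d+2)})$\\
\cite{ZL}, online & fixed ergodic policy & $\Ot(\beta^{d+3}\eps^{-(d+2)})$ & $\Ot(\eps^{-(d+2)})$\\
\midrule
This paper & arbitrary policy & $O(\beta^{d+3}\eps^{-(d+2)})$ & $O(\log^3(1/\eps))$\\
This paper & same, uniformly ergodic MDP & $O(\beta^{d+2}\eps^{-(d+2)})$ & $O(\log^3(1/\eps))$\\
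\bottomrule
\end{tabular}
\end{table}

\section{Setup}

\noindent{\bf Notation.} Let $\mX=[0,1]^d$, with distance $\rho(x,y)=\|x-y\|_\infty$ and Lebesgue measure $\lambda$. The span of a bounded function is $\spn(f)=\sup f-\inf f$. For a signed measure $\omega$ we write $\omega f=\int f\,d\omega$ and $\|\omega\|=|\omega|(\mX)$.

\medskip
\noindent{\bf Markov decision process.} The action set $\mA$ is finite. Action $a$ in state $x$ yields a reward in $[0,1]$ with mean $r(x,a)$, and a next state with law $P_{x,a}$. The discount factor is $\gamma\in(0,1)$, and $\beta=1/(1-\gamma)$. The Bellman operator is
\[
(\mT V)(x)=\max_{a\in\mA}\{r(x,a)+\gamma P_{x,a}V\}.
\]
Its fixed point is $V^*$, and $Q^*(x,a)=r(x,a)+\gamma P_{x,a}V^*$. The operator is a $\gamma$-contraction in both $\|\cdot\|_\infty$ and $\spn(\cdot)$, and $\mT(V+g)=\mT V+\gamma g$ for a constant $g$. Our regularity condition is Assumption~1 of \cite{SX}, on the unit cube.

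\begin{assumption}[Regularity]\label{as:reg}
There is $M\ge1$ such that each $r(\cdot,a)$ is $M$-Lipschitz, and $P_{x,a}$ has a density satisfying
\[
|p(y|x,a)-p(y|x',a)|\le W(y)\rho(x,x'),\qquad \int W\,d\lambda\le M .
\]
\end{assumption}

We write $W(B)=\int_BW\,d\lambda$. The learner knows $M$ but not $W$. The density need not be bounded, or continuous in $y$. Throughout, $C$ denotes a constant that depends only on $d$, $|\mA|$ and $M$, and may change from line to line.

\medskip
\noindent{\bf The path and the learner.} The data is a trajectory $(X_t,A_t,R_t)_{t\ge0}$. An \emph{$S$-bit learner} carries a string of $S$ bits from one step to the next. At step $t$ it sees $(X_t,A_t,R_t,X_{t+1})$, tosses fresh coins, updates the string, and may print on a write-only tape. It can read the problem parameters and a list of $n$ state-action pairs, called \emph{queries}. It is \emph{$\eps$-accurate in $T$ steps} if by then it has printed exactly one estimate for each query, and all of them are within $\eps$ of $Q^*$.

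Let $\mF_t$ be generated by the path up to $X_t$ and by the learner's earlier coins. The policy may choose the law of $A_t$ as any function of $\mF_t$. Given $\mF_t$ and $A_t$, the reward and the next state follow the MDP.

\begin{assumption}[Hitting time]\label{as:hit}
There is $L\ge1$ such that for all $t,x,a$ and $h\in(0,1]$, the first time $t'\ge t$ with $\rho(X_{t'},x)\le h$ and $A_{t'}=a$ satisfies $\E[t'-t+1\mid\mF_t]\le Lh^{-d}$.
\end{assumption}

This replaces the covering time of \cite{SX}, which is the time to visit \emph{all} ball-action pairs, by the time to visit one.

The learner is also given a number $D\ge\max\{1,\spn(V^*)\}$ and a positive integer $\tau\le\lceil\beta\rceil$ such that
\begin{equation}\label{eq:tau}
\spn(\mT^\tau V-\mT^\tau V')\le\tfrac12\spn(V-V')\qquad\text{for all bounded measurable }V,V'.
\end{equation}
These are not additional assumptions, by part (a) of the next proposition. Part (b) concerns the uniform ergodicity condition of \cite[Corollary~1]{SX}. The proof is in Appendix~\ref{app:prop}.

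\begin{prop}\label{prop:par}
(a) Under Assumptions~\ref{as:reg} and~\ref{as:hit}, one can take $\tau=\lceil\beta\rceil$, and either $D=\beta$ or $D=2+2L(2M)^d$.

(b) Suppose that there are an integer $m_0\ge1$ and $\varphi>0$ such that, for every policy and initial state,
\begin{equation}\label{eq:ue}
\Pr(X_{m_0}\in\cdot\,)\ge\varphi\lambda(\cdot).
\end{equation}
Then one can take $\tau=\min\{\lceil\beta\rceil,m_0\lceil1/\varphi\rceil\}$. If the policy always gives each action probability at least $\alpha/|\mA|$, then Assumption~\ref{as:hit} holds with $L=(m_0+1)|\mA|/(\alpha\varphi)$.
\end{prop}

\section{Reinforcement Learning without a Table}

Sections~\ref{sec:cells}--\ref{sec:value} introduce the components, and Section~\ref{sec:alg} assembles them. Let $b,s,K$ be the least positive integers such that, in this order,
\begin{equation}\label{eq:const}
2^b\ge1000|\mA|,\qquad 100|\mA|\,6^b(3/4)^s\le\tfrac12,\qquad K\ge8|\mA|M2^s .
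\end{equation}
They do not depend on $\eps$ or $\gamma$. Put $U=8D$. \emph{Accuracy level} $j$ will mean an error of order $\eta_j=U2^{-j}$.

\subsection{Cells, Anchors and Draws}\label{sec:cells}

We organize $\mX$ as a tree of cells. The root, at depth $0$, is $\mX$. The cells at depth $l\ge1$ partition $\mX$ into $N_l=(K2^{l-1})^d$ equal cubes, and the partitions are nested. A cell $u$ has center $c_u$ and parent $u'$. The $K^d$ centers at depth one are the \emph{anchors}. Let $c(x)$ be the anchor whose cell contains $x$, which is a nearest anchor to $x$. By Assumption~\ref{as:reg},
\begin{equation}\label{eq:close}
\|P_{x,a}-P_{c(x),a}\|\le M/(2K).
\end{equation}

The learner reads the path only through $\Draw(x,a,h)$. This procedure discards transitions until one starts within distance $h$ of $x$ with action $a$. It returns the reward $R$ and next state $Y$ of that transition. Given everything before the call, it lasts at most $Lh^{-d}$ steps in expectation, and
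\begin{equation}\label{eq:draw}
|\E R-r(x,a)|\le Mh,\qquad |\Pr(Y\in B)-P_{x,a}(B)|\le hW(B).
\end{equation}

\subsection{An Implicit Bellman Iteration}

Iteration $k$ produces an array $\theta_k(c,a)\in[-4D,4D]$, indexed by anchors and actions. The arrays define functions on all of $\mX$ by $V_0=0$ and
\begin{equation}\label{eq:implicit}
Q_{k+1}(x,a)=r(x,a)+\gamma\theta_k(c(x),a)+\gamma(P_{x,a}-P_{c(x),a})V_k,\qquad V_{k+1}(x)=\max_aQ_{k+1}(x,a).
\end{equation}
If $\theta_k(c,a)=P_{c,a}V_k$, this is exact value iteration. There is no discretization error, although the anchors are far apart. The functions involve the unknown $r$ and $P$ and are never stored. The learner estimates their values from the path when it needs them.

\subsection{Integrating a Function That Is Not Stored}

The procedure $\Integrate(k,\omega,j,i)$, for $j\ge1$ and $0\le i\le j$, estimates $\omega V_k$ at level $j$ using the tree down to depth $i$. Here $\omega$ is either $P_{x,a}$ or $P_{x,a}-P_{x',a}$. It is specified by its one or two \emph{sources} $(x,a)$ and $(x',a)$. For $1\le l\le i$ let
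\begin{equation}\label{eq:params}
n_l=\min\{2^{2j-l},6^{j-l}\},\qquad m_l=\max\{n_l,N_l\},\qquad h_l=\frac{2^{l-j}}{Ml^2}.
\end{equation}
A \emph{batch} at depth $l$ consists of $m_l$ new draws from each source, with radius $h_l$.

Start with $I=0$. The root is \emph{kept}, with $v_{\rm root}=0$ and $\pi_{\rm root}=1$. Traverse the tree depth first. For each child $u$, at depth $l\le i$, of a kept cell $u'$, do the following.
\begin{enumerate}[itemsep=0mm]
\item Take a batch, and count the number $Z_u$ of its next states that lie in $u$. Set
\[
\pi_u=\min\{\pi_{u'},\,n_l(1+Z_u)/m_l\}.
\]
\item Keep $u$ with probability $\pi_u/\pi_{u'}$. Otherwise skip $u$ and its subtree.
\item Set $v_u=\Value(k,l,c_u)$. This estimate of $V_k(c_u)$ is defined in Section~\ref{sec:value}.
\item Take another batch. Let $\hat\omega_u$ be the fraction of draws from the first source that land in $u$, minus the same fraction for the second source if there is one.
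\item Add $\hat\omega_u(v_u-v_{u'})/\pi_u$, rounded to a multiple of $\eta_j/(2N_j)$, to $I$. Continue with the children of $u$.
\end{enumerate}
The procedure returns $I$. Step 3 must precede step 4, so that the policy cannot make the error in $v_u$ depend on the noise in $\hat\omega_u$.

\subsection{Evaluating the Iterates}\label{sec:value}

For $k,j\ge1$, the procedure $\Qest(k,j,x,a)$ estimates $Q_k(x,a)$ by following \eqref{eq:implicit}.
\begin{enumerate}[itemsep=0mm]
\item Call $\Draw(x,a,2^{-(j+b)}/M)$ a total of $4^{j+b}$ times. Replace each reward $R$ by a Bernoulli$(R)$ coin, and let $\hat r$ be the average of the coins.
\item Set $I=\Integrate\big(k-1,\;P_{x,a}-P_{c(x),a},\;j+b,\;\max\{j-s,0\}\big)$.
\item Return $\hat r+\gamma\theta_{k-1}(c(x),a)+\gamma I$, clipped to $[-U,U]$ and rounded to a multiple of $\eta_{j+b}$.
\end{enumerate}
The procedure $\Value(k,j,x)$ returns $0$ if $k=0$. Otherwise it computes $\max_a\Qest(k,j,x,a)$ five times and returns the median. A call at level $j$ makes further calls to $\Value$ only at levels at most $j-s$, so the recursion terminates.

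\subsection{The Algorithm}\label{sec:alg}

Fix an anchor-action pair $z_0$ and an accuracy $\eps\in(0,D]$. Put
\[
H=2\tau\Big\lceil\log_2\frac{8000\beta D}{\tau\eps}\Big\rceil,\qquad \xi_k=\frac{D}{400\tau}\,2^{-k/(2\tau)} .
\]
Let $j_k$ be the least $j\ge1$ with $102K^d|\mA|\eta_j\le\xi_k$. Let $j_*$ be the least $j\ge1$ with $\eta_j\le\eps/20$, and let $J=\max\{j_H,j_*\}$.

\medskip
\noindent{\bf Training.} For $k=0,\dots,H$:
\begin{enumerate}[itemsep=0mm]
\item For each anchor $c$ and action $a$ in turn, set $y_k(c,a)=\Integrate(k,P_{c,a},j_k,j_k)$.
\item Set $g_k=y_k(z_0)$. Let $\theta_k$ be $y_k-g_k$, clipped to $[-4D,4D]$.
\item Forget all but the $J$ most recent arrays $\theta$.
\end{enumerate}
During the last $\tau$ iterations, accumulate the following number, with total rounding error at most $\eps/4$:
\[
\hat G=\frac1{1-\gamma^\tau}\sum_{k=H-\tau+1}^{H}\gamma^{H-k}g_k .
\]

\noindent{\bf Answering a query $(x,a)$.} Run $\Qest(H+1,j_*,x,a)$ for $\Theta(\log(2n))$ consecutive trials. A trial that exceeds twenty times the bound on its expected duration in Lemma~\ref{lem:value} is stopped and returns $0$. Print the median of the trials plus $\gamma\hat G$. As many queries as the memory allows are processed simultaneously on the same stretch of the path.

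\section{Main Results}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:reg} and~\ref{as:hit} hold. Fix $\eps\in(0,D]$ and any $n$ queries, and let $\Lambda=\log_2(2nL\beta D/\eps)$. There is a constant $C=C(d,|\mA|,M)$ such that, for every $S\ge C\Lambda^3$, the algorithm can be run as an $S$-bit learner that, with probability at least $0.9$, is $\eps$-accurate in
\[
T=CL\left[\tau\Big(\frac{\beta D}{\eps}\Big)^{d+2}+\Big(\frac D\eps\Big)^{d+2}\Big(1+\frac{n\Lambda^3}{S}\Big)\log(2n)\right]
\]
steps.
\end{thm}

\noindent\textbf{Sample complexity:} The first term pays for training, which does not depend on the queries. The second pays for the answers. Up to logarithms, it is the cost of estimating a Lipschitz regression function at $n$ points with the same memory.

\medskip
\noindent\textbf{Space complexity:} The bound counts bits, including counters and the recursion stack. The algorithm stores no random seed and no exact real number. Training leaves a summary of $O(\Lambda^2)$ bits. The summary does not encode $Q^*$, but any value of $Q^*$ can be recovered from it by watching the path further.

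\medskip
\noindent\textbf{Dependence on the dimension:} The exponent of $\Lambda$ does not depend on $d$. The constant $C$ is at least exponential in $d$, since there are $K^d$ anchors. We have not optimized it.

\subsection{Special Cases and Lower Bounds}

In the next two corollaries the constants may depend on $d,|\mA|,M,L$, and on $m_0,\varphi$ when \eqref{eq:ue} is assumed. They do not depend on $\gamma$. The proofs are in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:one}
Under Assumptions~\ref{as:reg} and~\ref{as:hit}, let $\eps\le1$ and $x\in\mX$. With probability at least $0.9$, all values $Q^*(x,\cdot)$ can be estimated within $\eps$ using $O(\log^3(2\beta/\eps))$ bits and $O(\beta^{d+3}\eps^{-(d+2)})$ steps. Under \eqref{eq:ue}, $O(\beta^{d+2}\eps^{-(d+2)})$ steps suffice.
\end{cor}

\begin{cor}\label{cor:avg}
Under Assumptions~\ref{as:reg} and~\ref{as:hit}, let $\eps\le1$. With probability at least $0.9$, the optimal long-run average reward can be estimated within $\eps$ using $O(\log^3(2/\eps))$ bits and $O(\eps^{-(d+3)})$ steps. Under \eqref{eq:ue}, $O(\eps^{-(d+2)})$ steps suffice.
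\end{cor}

Our lower bounds hold with two actions, a uniform initial state and the uniformly random policy. They allow the learner's update rule to depend on $t$ at no cost in memory. Both are proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:tradeoff}
For every $d$ there are $c,\eps_0>0$ with the following property. For all $\gamma\in(0,1)$, $\eps\le\eps_0$ and $1\le n\le(8\eps)^{-d}$, there are $n$ queries and a family of MDPs satisfying Assumptions~\ref{as:reg} and~\ref{as:hit} with $M=1$ and $L=4$. Any $S$-bit learner, $S\ge1$, that is $\eps$-accurate in $T$ steps with probability at least $2/3$ on each of them has
\[
T\ge c\,\eps^{-(d+2)}(1+n/S).
\]
\end{thm}

For fixed $\gamma$, Corollary~\ref{cor:one} is thus optimal up to a constant, and Theorem~\ref{thm:main} is optimal up to logarithms for all such $n$ and all $S\ge C\Lambda^3$. In particular, printing all of $Q^*$ on a grid of mesh proportional to $\eps$ takes $\widetilde\Theta(\eps^{-(d+2)}+\eps^{-(2d+2)}/S)$ steps.

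Finally we weaken the regularity of the kernel. Call an MDP \emph{Wasserstein-Lipschitz} if each $r(\cdot,a)$ is $1$-Lipschitz and the $1$-Wasserstein distance between $P_{x,a}$ and $P_{x',a}$ is at most $\rho(x,x')$. Its $Q^*$ is still Lipschitz. Under Assumption~\ref{as:hit}, a table of $\Ot(\eps^{-d})$ bits still gives $\Ot(\eps^{-(d+2)})$ samples, as we recall in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:wass}
Fix $d$ and $\gamma,\varphi\in(0,1)$, and put $\zeta=\log_2\frac1{\gamma(1-\varphi)}$. Consider the Wasserstein-Lipschitz MDPs that satisfy \eqref{eq:ue} with $m_0=1$. Let the queries be the two actions at the center of $\mX$. There are $c,\eps_0>0$ such that, for $\eps\le\eps_0$, any $S$-bit learner, $S\ge1$, that is $\eps$-accurate in $T$ steps with probability at least $2/3$ on each of these MDPs has
\[
TS\ge c\,\eps^{-(2d+2)/(1+d\zeta)} .
\]
\end{thm}

Hence $T=\Ot(\eps^{-(d+2)})$ forces
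\[
S=\widetilde\Omega(\eps^{-\sigma}),\qquad \sigma=d\cdot\frac{1-(d+2)\zeta}{1+d\zeta}.
\]
The exponent is positive for small $\varphi$ whenever $2\gamma^{d+2}>1$, and it tends to $d$ as $\gamma\to1$ and $\varphi\to0$. The two notions of Lipschitz kernel give the same sample complexity up to logarithms. The memory needed to attain it is polylogarithmic for one and polynomial for the other.

\section{Conclusions}

In the model of \cite{SX}, optimal values can be learned from a single arbitrary path at the minimax rate without a table or a store of data. As a function of $\eps$, the tradeoff between samples, memory and the number of requested values is that of regression. This is a property of the transition density, and it does not follow from the Lipschitz continuity of $Q^*$.

Several questions remain. We do not know whether $O(\log(1/\eps))$ bits suffice, or whether the factor $\tau$ can be removed without \eqref{eq:ue}. Our lower bounds do not address the dependence on $\beta$. For Wasserstein-Lipschitz kernels, the exact tradeoff at each fixed discount factor is open.

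\begin{thebibliography}{99}\small
\bibitem{Atkinson} K. Atkinson. Iterative variants of the Nystr\"om method for the numerical solution of integral equations. \emph{Numerische Mathematik}, 22, 1973.
\bibitem{BT} P. Bartlett and A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. \emph{UAI}, 2009.
\bibitem{BJKK} C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
\bibitem{Bel} D. Belomestny. The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}, 2016.
\bibitem{Giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56, 2008.
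\bibitem{Heinrich} S. Heinrich. Monte Carlo complexity of global solution of integral equations. \emph{Journal of Complexity}, 14, 1998.
\bibitem{KMN} M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Machine Learning}, 49, 2002.
\bibitem{Knuth} D. Knuth. Estimating the efficiency of backtrack programs. \emph{Mathematics of Computation}, 29, 1975.
\bibitem{LSCC} G. Li, L. Shi, Y. Chen and Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.
\bibitem{RG} C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63, 2015.
\bibitem{Rust} J. Rust. Using randomization to break the curse of dimensionality. \emph{Econometrica}, 65, 1997.
\bibitem{SX} D. Shah and Q. Xie. Q-learning with nearest neighbors. \emph{NeurIPS}, 2018. arXiv:1802.03900.
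\bibitem{Shamir} O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. \emph{NeurIPS}, 2014.
\bibitem{SD} J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. \emph{COLT}, 2015.
\bibitem{Wang} S. Wang. Q-measure-learning for continuous state RL: efficient implementation and convergence. arXiv:2603.03523.
\bibitem{White} D. J. White. Dynamic programming, Markov chains, and the method of successive approximations. \emph{Journal of Mathematical Analysis and Applications}, 6, 1963.
\bibitem{ZL} P. Zhao and L. Lai. Minimax optimal Q learning with nearest neighbors. arXiv:2308.01490.
\bibitem{ModelFree} \emph{Optimal model-free sample complexity for time-homogeneous MDPs}. arXiv:2612.20059.
\bibitem{Noise} \emph{When does noise make optimal planning easier?} arXiv:2612.32437.
\end{thebibliography}

\appendix

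\section{Related works}\label{app:related}

The model and the emphasis on online computation come from Shah and Xie \cite{SX}, who also list average-cost problems as a direction for further work. Zhao and Lai \cite{ZL} obtain the optimal exponent of $\eps$ for a fixed policy. They require a minorization only for that policy, whereas \eqref{eq:ue} concerns all policies. Corollary~\ref{cor:one} matches their online rate without \eqref{eq:ue}, and their offline rate with it. Wang \cite{Wang} gives another single-path method, which represents $Q^*$ through a learned measure. In the tabular literature, low memory means memory proportional to the table \cite{LSCC,ModelFree}. We know of no earlier single-path algorithm that attains the minimax rate with less.

With a simulator, it has long been known that one value can be cheaper than the whole function. Sparse sampling \cite{KMN} and the multilevel recursion of Beck et al.\ \cite{BJKK} need no table, but their exponents of $1/\eps$ deteriorate with the horizon. Rust's random grid \cite{Rust} evaluates the transition density. Belomestny \cite{Bel} determines the simulator cost for Wasserstein-Lipschitz kernels up to constants in the exponent.

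The closest result in spirit is \cite{Noise}. It shows that a modulus of continuity in total variation gives accuracy exponent $2$ for the simulator cost of one value. The contrast between the two kinds of continuity was therefore already known for simulator calls. We find it in the memory of a passive learner, whose sample complexity is the same in both cases. One could replace each simulator call by a wait for an $\eps$-ball. That would carry over any overhead above $\eps^{-2}$, and would not by itself control the memory or the bias introduced by the policy.

Several of our tools are classical. Correcting a coarse kernel is the principle of two-grid methods for integral equations \cite{Atkinson}. Subtracting $g_k$ is relative value iteration \cite{White}. The procedure $\Integrate$ uses multilevel differences \cite{Heinrich,Giles} with inverse-probability weights on a tree \cite{Knuth,RG}. Proposition~\ref{prop:par}(a) is a continuous form of the bound of the span by the diameter \cite{BT}. Lemma~\ref{lem:needle} adapts the arguments of \cite{Shamir,SD,BGMNW} for finding a biased coordinate under information constraints. The dynamics in Theorem~\ref{thm:wass}, in which actions write binary digits into the state, are adapted from \cite{Bel}.

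\section{Proof of Proposition~\ref{prop:par}}\label{app:prop}

(a) The choice of $\tau$ is valid because $\gamma^{\lceil\beta\rceil}\le1/e$. The choice $D=\beta$ is valid because $0\le V^*\le\beta$.

By Assumption~\ref{as:reg}, $V^*$ is Lipschitz with constant $M+M\spn(V^*)/2$. Take $h=1/(2M)$. On a ball of radius $h$, $V^*$ differs from its value at the center by at most $1/2+\spn(V^*)/4$. The Bellman equation gives
\[
V^*(X_t)\ge\gamma\,\E[V^*(X_{t+1})\mid\mF_t]\ge\E[V^*(X_{t+1})\mid\mF_t]-1,
\]
so $V^*(X_t)-t$ is a supermartingale with bounded increments. Apply optional stopping between the first visit to the $h$-ball around a minimizer of $V^*$ and the following visit to the $h$-ball around a maximizer. This yields $\spn(V^*)\le1+\spn(V^*)/2+L(2M)^d$, as required.

(b) Let $f=V-V'$. Let $P^{(1)}$ and $P^{(2)}$ be the $m_0$-step kernels of the policies that attain $\mT^{m_0}V$ and $\mT^{m_0}V'$. Then
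\[
\gamma^{m_0}P^{(2)}f\le\mT^{m_0}V-\mT^{m_0}V'\le\gamma^{m_0}P^{(1)}f .
\]
By \eqref{eq:ue}, both $P^{(1)}f$ and $P^{(2)}f$ lie between $\varphi\lambda f+(1-\varphi)\inf f$ and $\varphi\lambda f+(1-\varphi)\sup f$. So $\mT^{m_0}$ contracts the span by the factor $1-\varphi$, and $(1-\varphi)^{\lceil1/\varphi\rceil}\le1/e$.

A ball of radius $h\le1$ has volume at least $h^d$ in $\mX$. Each block of $m_0+1$ steps therefore contains the required visit with conditional probability at least $\alpha\varphi h^d/|\mA|$. This gives the stated $L$. \qed

\section{Proof of the Main Result: Theorem~\ref{thm:main}}\label{app:main}

The proof has three steps.

\smallskip
\noindent{\bf Step 1. Integration.} We bound the error and duration of $\Integrate$ in terms of those of $\Value$ (Lemma~\ref{lem:int}).

\noindent{\bf Step 2. Recursion.} We deduce that level $j$ costs $O(L2^{(d+2)j})$ steps (Lemma~\ref{lem:value}).

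\noindent{\bf Step 3. Training.} We show that $Q_{H+1}+\gamma\hat G$ is uniformly close to $Q^*$ (Lemma~\ref{lem:train}), and then count steps and bits.

\smallskip
Every statement about a procedure is conditional on the entire history before the call, and holds for every such history. The history includes the forgotten arrays, so $V_k$ is a fixed function during any call that refers to it.

\subsection{Integration}

\begin{lem}\label{lem:reg}
For any arrays with entries in $[-4D,4D]$, we have $\|V_k\|_\infty\le U$ and $\|Q_{k+1}\|_\infty\le U$ for all $k\ge0$. If $y$ lies in a cell $u$ of depth $l\ge1$, then $|V_k(y)-V_k(c_u)|\le\eta_l$.
\end{lem}

\begin{proof}
Note that $K\ge2M$. If $\|V_k\|_\infty\le U$, then \eqref{eq:close} and \eqref{eq:implicit} give $\|Q_{k+1}\|_\infty\le1+4D+U/4\le U$. Within a cell of depth one, $c(x)$ is constant, so $V_{k+1}$ is Lipschitz there with constant $M+MU\le2MU$. Finally, $\rho(y,c_u)\le2^{-l}/K$.
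\end{proof}

\begin{lem}\label{lem:int}
Suppose that, for $1\le l\le i$, every call $\Value(k,l,x)$ estimates $V_k(x)$ with mean squared error at most $\eta_l^2$ and has expected duration at most $t_l$. Then the output of $\Integrate(k,\omega,j,i)$ satisfies
\[
\E|I-\omega V_k|\le100\,\eta_j+2\|\omega\|\eta_i ,
\]
and its expected duration is at most $CL2^{(d+2)j}+5\sum_{l=1}^i6^{j-l}t_l$.
\end{lem}

\begin{proof}
Write $V=V_k$, and let $|u|$ be the depth of $u$. In any expression involving a cell $u$, $l$ denotes $|u|$. By \eqref{eq:params},
\begin{equation}\label{eq:sums}
\sum_{l=1}^i\frac{\eta_l^2}{n_l}\le\eta_j^2\sum_{l=1}^i\Big(2^{-l}+(2/3)^{j-l}\Big)\le4\eta_j^2,\qquad\sum_{l=1}^iMh_l\eta_l=\eta_j\sum_{l=1}^i l^{-2}\le2\eta_j .
\end{equation}

\emph{The first batch.} Let $\mu$ be the sum of the transition laws of the sources, so that $|\omega|\le\mu$ and $\mu(\mX)\le2$. Put
\[
p_u=\max\{\mu(u)-2h_lW(u),0\},\qquad \bar p_u=\mu(u)+2h_lW(u).
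\]
Over the cells of one depth, $\sum p_u\le2$ and $\sum\bar p_u\le4$. Condition on the history before the first batch for $u$, and apply \eqref{eq:draw} to its draws one at a time. We obtain $\E Z_u\le m_l\bar p_u$, and $\E z^{Z_u}\le e^{-m_lp_u(1-z)}$ for $z\in[0,1]$. Integrating over $z$ gives
\begin{equation}\label{eq:pilot}
\E\,\frac{m_lp_u}{1+Z_u}\le1 .
\end{equation}

\emph{The weights.} Let $\Omega_u=1/\pi_u$ if $u$ is kept, and $\Omega_u=0$ otherwise. Any quantity that the procedure never computes is set to zero. Given the history just before the coin for $u$ is tossed, $\Omega_u$ has mean $\Omega_{u'}$ and variance
\begin{equation}\label{eq:var}
\Omega_{u'}\Big(\frac1{\pi_u}-\frac1{\pi_{u'}}\Big)\le\Omega_{u'}\frac{m_l}{n_l(1+Z_u)} .
\end{equation}
In particular, $\E\Omega_u=1$. The ratio $n_l/m_l=\min\{1,n_l/N_l\}$ is nonincreasing in $l$. By induction on the depth, $\pi_u\ge n_l/m_l$, and so $\Omega_u\le m_l/n_l$.

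For a kept cell let $\Delta_u=\sup_{y\in u}|V(y)-v_u|$. Lemma~\ref{lem:reg} gives $\Delta_{\rm root}\le\eta_0$, and $\Delta_u\le\eta_l+|v_u-V(c_u)|$ for the other cells. The weight $\Omega_u$ is fixed before $v_u$ is computed, and $v_{u'}$ is fixed before the coin for $u$ is tossed. Therefore
\begin{equation}\label{eq:delta}
\E[\Omega_u\Delta_u^2]\le4\eta_l^2,\qquad
\E[\Omega_u\Delta_{u'}^2]=\E[\Omega_{u'}\Delta_{u'}^2]\le16\eta_l^2,\qquad
\E[\Omega_u(v_u-v_{u'})^2]\le36\eta_l^2 .
\end{equation}
The last bound uses $|v_u-v_{u'}|\le\Delta_u+\Delta_{u'}$. By Cauchy--Schwarz, the corresponding weighted first moments are at most $2\eta_l$, $4\eta_l$ and $6\eta_l$.

\emph{A pathwise identity.} Define
\[
\Psi_u=\int_u(V-v_{u'})\,d\omega,\qquad B_l=\sum_{|u|=l}\Omega_u\int_u(V-v_u)\,d\omega .
\]
Then $B_0=\omega V$ and $B_{l-1}=\sum_{|u|=l}\Omega_{u'}\Psi_u$. Hence
\[
\sum_{|u|=l}\Omega_u\,\omega(u)(v_u-v_{u'})=B_{l-1}-B_l+\sum_{|u|=l}(\Omega_u-\Omega_{u'})\Psi_u .
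\]
Summing over $l$ shows that, apart from rounding,
\begin{equation}\label{eq:identity}
I-\omega V=-B_i+\underbrace{\sum_u(\Omega_u-\Omega_{u'})\Psi_u}_{E_1}+\underbrace{\sum_u\Omega_u(\hat\omega_u-\omega(u))(v_u-v_{u'})}_{E_2}.
\end{equation}
The sums run over depths $1,\dots,i$. The identity holds whatever the values $v_u$ are. There are at most $2N_j$ summands in $I$, so rounding adds at most $\eta_j$. By \eqref{eq:delta},
\[
\E|B_i|\le\sum_{|u|=i}|\omega|(u)\,\E[\Omega_u\Delta_u]\le2\|\omega\|\eta_i .
\]

\emph{The term $E_1$.} We have $|\Psi_u|\le\mu(u)\Delta_{u'}$. Split $\Psi_u=\Psi'_u+\Psi''_u$, where $\Psi'_u=\Psi_up_u/\mu(u)$, and both parts are zero if $\mu(u)=0$. Then
\[
|\Psi'_u|\le p_u\Delta_{u'},\qquad|\Psi''_u|\le2h_lW(u)\Delta_{u'} .
\]
By \eqref{eq:delta} and \eqref{eq:sums}, the part of $E_1$ with $\Psi''$ has expected absolute value at most $\sum_l2Mh_l\cdot8\eta_l\le32\eta_j$.

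The terms $(\Omega_u-\Omega_{u'})\Psi'_u$ are orthogonal. Indeed, when the coin for $u$ is tossed, $\Psi'_u$ and all terms earlier in the depth-first order are already determined. By \eqref{eq:var}, \eqref{eq:pilot} and \eqref{eq:delta},
\[
\E\big[(\Omega_u-\Omega_{u'})^2(\Psi_u')^2\big]\le\E\Big[\Omega_{u'}\Delta_{u'}^2\frac{m_lp_u^2}{n_l(1+Z_u)}\Big]\le\frac{16\,p_u\eta_l^2}{n_l}.
\]
These second moments sum to at most $128\eta_j^2$. Thus $\E|E_1|\le32\eta_j+12\eta_j=44\eta_j$.

\emph{The term $E_2$.} In the second batch for $u$, center each indicator of landing in $u$ at its conditional mean. By \eqref{eq:draw}, this writes $\hat\omega_u-\omega(u)$ as a martingale sum of conditional variance at most $\bar p_u/m_l$, plus a remainder of absolute value at most $2h_lW(u)$. The remainders contribute at most $\sum_l2Mh_l\cdot6\eta_l\le24\eta_j$ to $\E|E_2|$.

The coefficient $\Omega_u(v_u-v_{u'})$ is fixed before the second batch begins, so the martingale contributions of different cells are orthogonal. Since $\Omega_u^2\le\Omega_um_l/n_l$, their second moments sum to at most
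\[
\sum_u\frac{m_l}{n_l}\cdot36\eta_l^2\cdot\frac{\bar p_u}{m_l}\le144\sum_l\frac{\eta_l^2}{n_l}\le576\,\eta_j^2 .
\]
Thus $\E|E_2|\le48\eta_j$. The error bound follows from \eqref{eq:identity}.

\emph{Duration.} The cell $u$ is kept with probability $\E[\Omega_{u'}\pi_u]\le n_l(1/m_l+\bar p_u)$. Since $N_l\le m_l$, the expected number of kept cells at depth $l$ is at most $5n_l\le5\cdot6^{j-l}$. This accounts for the calls to $\Value$.

Batches are taken only for children of kept cells. A cell has at most $K^d$ children, and $n_{l-1}\le6n_l$. The expected number of such children at depth $l$ is therefore at most $C\min\{n_l,N_l\}$. Each uses at most $4m_l$ draws, and $m_l\min\{n_l,N_l\}=n_lN_l$. The batches take expected time at most
\[
CL\sum_ln_lN_lh_l^{-d}\le CL\sum_l2^{2j-l}\,2^{dl}\,l^{2d}\,2^{d(j-l)}=CL2^{(d+2)j}\sum_ll^{2d}2^{-l}\le CL2^{(d+2)j}. \qedhere
\]
\end{proof}

\subsection{The Recursion}

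\begin{lem}\label{lem:value}
There is a constant $C_1=C_1(d,|\mA|,M)$ such that, for all $k,j\ge1$ and all $x,a$,
\[
\E|\Qest(k,j,x,a)-Q_k(x,a)|\le\frac{\eta_j}{4|\mA|},\qquad
\E\big(\Value(k,j,x)-V_k(x)\big)^2\le\eta_j^2 ,
\]
and both calls have expected duration at most $C_1L2^{(d+2)j}$.
\end{lem}

\begin{proof}
We use induction on $j$, for all $k$ at once. Calls to $\Value$ with $k=0$ are exact and take no time. The call to $\Integrate$ inside $\Qest$ uses only levels below $j$, so Lemma~\ref{lem:int} applies to it.

By \eqref{eq:draw}, $\E|\hat r-r(x,a)|\le\frac32\,2^{-(j+b)}\le\eta_{j+b}$. Clipping does not increase the error, by Lemma~\ref{lem:reg}. Rounding adds at most $\eta_{j+b}$. By Lemma~\ref{lem:int}, \eqref{eq:close} and \eqref{eq:const}, the mean absolute error of $\Qest$ is at most
\[
102\,\eta_{j+b}+\frac MK\,2^s\eta_j\le\frac{\eta_j}{8|\mA|}+\frac{\eta_j}{8|\mA|}.
\]

Each of the five maxima in $\Value$ therefore has conditional mean absolute error at most $\delta=\eta_j/4$. If the median is off by more than $z$, then so are three of the five. By Markov's inequality and successive conditioning, this has probability at most $10(\delta/z)^3$. The mean squared error of the median is at most
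\[
\int_0^\infty2z\min\{1,10(\delta/z)^3\}\,dz=3\cdot10^{2/3}\delta^2\le\eta_j^2 .
\]

The reward draws in $\Qest$ take expected time at most $CL2^{(d+2)j}$. A call to $\Value$ makes $5|\mA|$ calls to $\Qest$. By Lemma~\ref{lem:int} and the induction hypothesis, its expected duration is at most
\[
C_2L2^{(d+2)j}+25|\mA|\sum_{l=1}^{j-s}6^{j+b-l}\,C_1L2^{(d+2)l},
\]
where $C_2$ does not depend on $C_1$. Since $6/2^{d+2}\le3/4$, the second term is at most
\[
100|\mA|\,6^b(3/4)^s\,C_1L2^{(d+2)j}\le\tfrac12C_1L2^{(d+2)j}.
\]
The choice $C_1=2C_2$ closes the induction.
\end{proof}

\subsection{Training}

\begin{lem}\label{lem:train}
Training lasts at most $CL\tau(\beta D/\eps)^{d+2}$ steps in expectation. With probability at least $0.98$,
\[
\|Q_{H+1}+\gamma\hat G-Q^*\|_\infty\le\eps/2 .
\]
\end{lem}

\begin{proof}
By Lemmas~\ref{lem:int} and~\ref{lem:value}, iteration $k$ has expected duration at most $CL2^{(d+2)j_k}$. Since $\tau\le2\beta$ and $\eps\le D$, we have $H\ge\tau$. Also,
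\[
2^{j_k}\le C\tau2^{k/(2\tau)},\qquad 2^{H/(2\tau)}\le\frac{16000\beta D}{\tau\eps},\qquad\sum_{k\ge0}2^{-k/(2\tau)}\le4\tau .
\]
Summing over $k\le H$ gives the bound on the duration.

Let $e_k=\max_{c,a}|y_k(c,a)-P_{c,a}V_k|$. The same lemmas give $\E e_k\le102K^d|\mA|\eta_{j_k}\le\xi_k$, and $\sum_k\xi_k\le D/100$. So the event $\mathcal E=\{\sum_{k\le H}e_k\le D\}$ has probability at least $0.99$. We work on $\mathcal E$.

\emph{No array is clipped.} Put $\bar V_k=V_k-g_k$. If iteration $k$ does not clip, then \eqref{eq:implicit} gives
\begin{equation}\label{eq:step}
|Q_{k+1}(x,a)-r(x,a)-\gamma P_{x,a}\bar V_k|\le e_k,\qquad\|V_{k+1}-\mT\bar V_k\|_\infty\le e_k .
\end{equation}
Suppose that this holds at all iterations before $k$. Then $\spn(V_k-V^*)\le D+2\sum_{k'<k}e_{k'}$. It follows that
\[
|y_k(c,a)-g_k|\le\spn(V_k)+2e_k\le2D+2\sum_{k'\le k}e_{k'}\le4D .
\]
By induction, \eqref{eq:step} holds for every $k\le H$.

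\emph{Convergence up to a constant.} We have
\[
V_k-V^*=(\mT^kV_0-\mT^kV^*)+\sum_{k'<k}\big(\mT^{k-1-k'}V_{k'+1}-\mT^{k-1-k'}\mT V_{k'}\big).
\]
By \eqref{eq:tau}, $\mT^k$ multiplies spans of differences by at most $2^{1-k/\tau}$. By \eqref{eq:step}, $\spn(V_{k'+1}-\mT V_{k'})\le2e_{k'}$. Hence
\[
\spn(V_k-V^*)\le\chi_k:=2^{1-k/\tau}D+4\sum_{k'<k}2^{-(k-1-k')/\tau}e_{k'} .
\]
Substituting $\E e_{k'}\le\xi_{k'}$ gives the unconditional bound $\E\chi_k\le3D2^{-k/(2\tau)}$.

Let $G^*=P_{z_0}V^*$. The function $\bar V_k-(V^*-G^*)$ has span at most $\chi_k$. Its mean under $P_{z_0}$ is $P_{z_0}\bar V_k$, which has absolute value at most $e_k$. Therefore
\begin{equation}\label{eq:center}
\|\bar V_k-(V^*-G^*)\|_\infty\le\chi_k+e_k .
\end{equation}

\emph{Recovering the constant.} Ignore the rounding of $\hat G$ for now. By \eqref{eq:step}, $\bar V_{k+1}$ is within $e_k$ of $\mT\bar V_k-g_{k+1}$. Iterating this $\tau$ times gives
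\[
\big\|\bar V_H-\mT^\tau\bar V_{H-\tau}+(1-\gamma^\tau)\hat G\big\|_\infty\le\sum_{k=H-\tau}^{H-1}e_k .
\]
By \eqref{eq:center}, $\mT^\tau\bar V_{H-\tau}$ is within $\chi_{H-\tau}+e_{H-\tau}$ of $V^*-\gamma^\tau G^*$. Integrate against $P_{z_0}$, and use $|P_{z_0}\bar V_H|\le e_H$, to obtain
\[
(1-\gamma^\tau)|\hat G-G^*|\le\chi_{H-\tau}+2\sum_{k=H-\tau}^He_k .
\]
Since $\tau\le2\beta$, we have $1-\gamma^\tau\ge1-e^{-\tau/\beta}\ge\tau/(3\beta)$. Combining this with \eqref{eq:step} and \eqref{eq:center} at $k=H$ gives
\[
\|Q_{H+1}+\gamma\hat G-Q^*\|_\infty\le\chi_H+2e_H+\frac{3\beta}\tau\Big(\chi_{H-\tau}+2\sum_{k=H-\tau}^He_k\Big).
\]
The right side has unconditional expectation at most $20(\beta/\tau)D2^{-H/(2\tau)}\le\eps/400$. It exceeds $\eps/4$ with probability at most $0.01$. The rounding of $\hat G$ adds at most $\eps/4$.
\end{proof}

\subsection{Counting Steps and Bits}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
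By Lemma~\ref{lem:train} and Markov's inequality, with probability at least $0.97$ training ends within $CL\tau(\beta D/\eps)^{d+2}$ steps and meets its error bound.

By Lemma~\ref{lem:value}, a query trial finishes in time and is within $\eps/4$ of $Q_{H+1}(x,a)$ with conditional probability at least $0.9$. By the Azuma--Hoeffding inequality, the median of $\Theta(\log(2n))$ trials has this accuracy with probability at least $1-0.01/n$. A union bound covers all queries, whether or not they share data. Since $2^{j_*}\le320D/\eps$, each query takes at most $CL(D/\eps)^{d+2}\log(2n)$ steps.

It remains to bound the memory. All levels are at most $J+b\le C\Lambda$, and each of the following objects takes at most $C\Lambda$ bits:
\begin{itemize}[itemsep=0mm]
\item the name of a cell, or a counter of draws, iterations, queries or steps in a trial;
\item a value $v_u$, which is a multiple of $\eta_{l+b}$ in $[-U,U]$;
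\item a probability $\pi_u$, which is a ratio of integers of size at most $2^{C\Lambda}$;
\item the sum $I$, which has at most $2N_j$ rounded terms, each of size $O(UN_j)$;
\item an entry of $y_k$ or $\theta_k$, or the running sum for $\hat G$.
\end{itemize}
A call to $\Integrate$ holds a bounded number of these objects for each ancestor of its current cell. It therefore uses $C\Lambda^2$ bits, apart from its nested calls. Each nesting lowers the level of $\Value$ by at least one and the iteration index by exactly one. So at most $J$ calls to $\Qest$ are active at a time, and only the $J$ most recent arrays are ever read. Training, or one query with the results of its trials, uses at most $C\Lambda^3$ bits.

With $S$ bits we can process $\lfloor S/(C\Lambda^3)\rfloor\ge1$ queries at a time. The number of groups is at most $1+Cn\Lambda^3/S$, which gives the stated $T$.
\end{proof}

\section{Proofs of Corollaries~\ref{cor:one} and~\ref{cor:avg}}\label{app:cor}

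Take $D=2+2L(2M)^d$, which does not depend on $\gamma$. Corollary~\ref{cor:one} is Theorem~\ref{thm:main} with $n=|\mA|$ and the values of $\tau$ in Proposition~\ref{prop:par}.

For Corollary~\ref{cor:avg}, let $\mT_1$ be the undiscounted Bellman operator. For any $\gamma$, the discounted value function satisfies $\mT_1(\gamma V^*)=\gamma V^*+V^*/\beta$. The operator $\mT_1$ is monotone and commutes with adding constants. So every limit point of the optimal average reward $k^{-1}(\mT_1^k0)(x)$ lies in $[\inf V^*/\beta,\ \sup V^*/\beta]$. This interval has length at most $D/\beta$. Letting $\gamma\to1$ shows that the limit exists and does not depend on $x$.

Now take $\beta=2D/\eps$, and apply Theorem~\ref{thm:main} with accuracy $D$ to all actions at one state. The largest estimate, divided by $\beta$, is within $2D/\beta=\eps$ of the optimal average reward. This takes $O(\tau\eps^{-(d+2)})$ steps, where $\tau=O(1/\eps)$ in general and $\tau=O(1)$ under \eqref{eq:ue}. \qed

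\section{Proofs of Theorems~\ref{thm:tradeoff} and~\ref{thm:wass}}\label{app:lower}

We construct one family of MDPs, prove a lower bound for detecting a reward bump in it, and reduce detection to the two estimation problems.

\medskip
\noindent{\bf Step 1. The MDPs.} Let $\mA=\{0,1\}$ and $\varphi\in(0,1]$. Define
\[
f_a(x)=\Big(\frac{x_d+a}2,\,x_1,\dots,x_{d-1}\Big),\qquad P_{x,a}=\varphi\lambda+(1-\varphi)\delta_{f_a(x)} .
\]
Each $f_a$ is $1$-Lipschitz, so the kernel is Wasserstein-Lipschitz. It satisfies \eqref{eq:ue} with $m_0=1$. Under the uniformly random policy, Assumption~\ref{as:hit} holds with $L=4/\varphi$. If $x$ and $a$ are independent and uniform, then $f_a(x)$ is uniform.

Let $h=2^{-k-1}$ for a large integer $k$. Partition $\mX$ into cubes of side $2h$ and volume $q=(2h)^d$, and mark $n$ of them. Rewards are conditionally independent Bernoulli variables. Their mean is either $r_0\equiv1/2$ or, for a marked cube $u$ with center $c_u$,
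\[
r_u(x,a)=\tfrac12+\max\{h-\rho(x,c_u),0\}.
\]
These functions are $1$-Lipschitz. Under $r_0$ we have $Q^*\equiv\beta/2$.

\medskip
\noindent{\bf Step 2. Detecting the bump.}

\begin{lem}\label{lem:needle}
Suppose that the memory of an $S$-bit learner after $T$ steps determines whether the reward is $r_0$, correctly with probability at least $2/3$ under $r_0$ and under each marked $r_u$. If $h$ is small enough in terms of $d$ and $\varphi$, then
\[
T\ge c\,\frac{1+n/S}{qh^2}
\]
for an absolute constant $c>0$.
\end{lem}

\begin{proof}
Let $\mG$ consist of all states, all actions and the learner's coins. Its law is the same under every hypothesis. Given $\mG$, the signs $\epsilon_t=2R_t-1$ are independent. They are uniform under $r_0$. Under $r_u$, the likelihood ratio of $\epsilon_t$ is $1+\delta_t\epsilon_t$, where $0\le\delta_t\le2h$ and $\delta_t=0$ unless $X_t\in u$.

Let $\KL_u$ be the divergence $\KL(\nu_0\,\|\,\nu_u)$, where $\nu_0$ and $\nu_u$ are the laws of the final memory given $\mG$ under $r_0$ and $r_u$. By Pinsker's inequality,
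\begin{equation}\label{eq:pinsker}
\E\min\big\{1,\sqrt{\KL_u/2}\big\}\ge1/3\qquad\text{for every marked }u .
\end{equation}
Data processing gives $\KL_u\le-\frac12\sum_t\ln(1-\delta_t^2)\le\sum_t\delta_t^2$, whose mean is at most $4h^2qT$. Hence $T\ge1/(18qh^2)$, which proves the lemma when $S\ge n$. Assume from now on that $S<n$. We may also assume that $T\le n/(qh^2)$, so that $n$ and $T$ are polynomially bounded in $1/h$.

\emph{Blocks.} Put $\kappa=1/(2h)$, and cut time into blocks of length $B=\kappa/(2q)$. Call $\mG$ \emph{regular} if no block has more than $\kappa$ visits to any marked cube. We show that this has probability $1-o(1)$ as $h\to0$.

Cut the path at the times when the state is drawn from the component $\varphi\lambda$. Except with probability $T(1-\varphi)^{\lfloor\sqrt\kappa\rfloor}$, all the pieces have length at most $\sqrt\kappa$. Given the cutting times, the pieces are independent and each state is uniform. The number of visits to a cube in a block is then a sum of independent variables in $[0,\sqrt\kappa]$, with mean at most $\kappa/2$. By the Chernoff bound it exceeds $\kappa$ with probability at most $e^{-\sqrt\kappa/6}$. A union bound over at most $nT$ cube-block pairs proves the claim.

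\emph{One block.} Fix a regular $\mG$, a block, and the memory at its start. Let $\mL_u=\prod_t(1+\delta_t\epsilon_t)$ be the likelihood ratio of the block under $r_u$. Under $r_0$ the variables $\mL_u$ have mean one. They are independent, because they involve disjoint sets of signs. Each has at most $\kappa$ nontrivial factors, so $\mL_u\ge1/4$, and flipping one sign changes $\mL_u$ by at most $4eh$. The bounded differences inequality gives, with $v=2e^2h$,
\[
\E\exp\Big(\sum_uz_u(\mL_u-1)\Big)\le\exp\big(v\|z\|_2^2/2\big)\qquad\text{for all }z\in\mathbb R^n .
\]

Let $p(m)$ be the probability under $r_0$ that the memory at the end of the block is $m$. Put $w_u(m)=\E[\mL_u-1\mid m]$. Under $r_u$ the probability of $m$ is $p(m)(1+w_u(m))$. Take $z=w(m)/v$ above, and apply Jensen's inequality conditionally on $m$. This gives
\[
p(m)\,e^{\|w(m)\|_2^2/v}\le e^{\|w(m)\|_2^2/(2v)},\qquad\text{that is,}\qquad\|w(m)\|_2^2\le2v\ln\frac1{p(m)} .
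\]
The Kullback--Leibler divergence is at most the $\chi^2$ divergence. So the divergences of the end-of-block memory, summed over $u$, are at most
\[
\sum_u\sum_mp(m)\frac{w_u(m)^2}{1+w_u(m)}\le8v\sum_mp(m)\ln\frac1{p(m)}\le8vS\ln2\le82hS .
\]

\emph{All blocks.} Apply the chain rule to the memories at the ends of the blocks. For every $u$, the starting memory is averaged under the same law, that of $r_0$. Hence $\sum_u\KL_u\le82hS\lceil T/B\rceil$ for regular $\mG$. Average \eqref{eq:pinsker} over $u$, and use $1/B=4qh$ and $S<n$, to get
\[
\Big(\frac13-o(1)\Big)^2\le\frac{41hS}n\,(1+4qhT)\le41h+\frac{164\,qh^2ST}n .
\]
For small $h$ this gives $T\ge cn/(Sqh^2)$.
\end{proof}

\noindent{\bf Step 3. From estimation to detection.} Suppose that under each marked $r_u$ some query has $Q^*>\beta/2+2\eps$. Add one bit to an $\eps$-accurate learner, and set it whenever a printed estimate exceeds $\beta/2+\eps$. The result is a detector with $S+1\le2S$ bits, to which Lemma~\ref{lem:needle} applies.

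\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Take $\varphi=1$. Then the density is constant, so Assumption~\ref{as:reg} holds with $M=1$. Choose $h\in(2\eps,4\eps]$. There are at least $(8\eps)^{-d}$ cubes. Mark any $n$ of them, and use the queries $(c_u,0)$. Under $r_u$ all mean rewards are at least $1/2$, so $Q^*(c_u,0)\ge\beta/2+h$. Lemma~\ref{lem:needle} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wass}]
Mark all $n=2^{kd}$ cubes, and let $x_0$ be the center of $\mX$. A composition of $d$ maps $f_a$ sends $x$ to $(x+w)/2$, and every $w\in\{0,1\}^d$ arises in this way. So for each cube $u$, some sequence of $kd$ actions leads from $x_0$ to $c_u$ with probability at least $(1-\varphi)^{kd}$. Under $r_u$, therefore,
\[
\max_aQ^*(x_0,a)\ge\frac\beta2+\big(\gamma(1-\varphi)\big)^{kd}h=\frac\beta2+\frac12\,2^{-k(1+d\zeta)} .
\]
Take the largest $k$ for which the last term exceeds $2\eps$. Then $2^k\ge c\,\eps^{-1/(1+d\zeta)}$. Lemma~\ref{lem:needle} gives $TS\ge cn/(qh^2)\ge c\,2^{k(2d+2)}$.
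\end{proof}

\noindent{\bf The table bound for Wasserstein-Lipschitz MDPs.} We recall the standard argument used for the comparison with Theorem~\ref{thm:wass}. Fix $\gamma$. Induction on value iteration shows that $Q^*(\cdot,a)$ is $\beta$-Lipschitz. Keep a piecewise constant estimate $\hat Q$ on cubes of side $h$, where $h$ is a small multiple of $\eps/\beta^2$. In each round, replace each entry by the average of $R+\gamma\max_a\hat Q(Y,a)$ over the first $\Ot(\eps^{-2})$ visits to its cube and action, using the previous round's $\hat Q$. Each term has conditional mean within $\gamma\|\hat Q-Q^*\|_\infty+\beta h$ of $Q^*$ everywhere on the cube. By the Azuma--Hoeffding inequality, $O(\log(1/\eps))$ rounds give error $\eps$. By Assumption~\ref{as:hit}, they take $\Ot(\eps^{-(d+2)})$ steps with high probability, and they use $\Ot(\eps^{-d})$ bits.

\end{document}
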